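# A Short Proof of the Consistency of Spectral Regularization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the error bound of Zhu and Sun for spectral regularization algorithms under a general prior condition. The estimator is compared with a truncated eigenfunction expansion of the target. The sample error then has two terms, and one order relation between the integral operator and its empirical version replaces all perturbation estimates for operator functions. The argument covers every value of the regularization parameter and gives a sharper bound under weaker assumptions.

## 1. Introduction

This paper concerns the consistency theorem of Zhu and Sun [1] for spectral algorithms in regression learning.

Let $X$ be a compact metric space and $\rho$ a probability distribution on $Z=X\times\mathbb R$ with $|y|\le M$ almost surely. Write $\rho_X$ for its marginal, $f_\rho(x)=E(y\mid x)$ for the regression function, and $\|\cdot\|_{\rho_X}$ for the norm of $L^2_{\rho_X}$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, and put $K_x=K(\cdot,x)$ and $\kappa=\max_x\sqrt{K(x,x)}$. The function to be learned is the projection $f_{\mathcal H}^+$ of $f_\rho$ onto the closure of $\mathcal H_K$ in $L^2_{\rho_X}$.

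The integral operator $L_Kf=\int_X f(x)K_x\,d\rho_X$ is compact and nonnegative on both $L^2_{\rho_X}$ and $\mathcal H_K$, with norm at most $\kappa^2$. By the reproducing property,

$$\langle L_Kf,h\rangle_K=\langle f,h\rangle_{\rho_X},\qquad f\in L^2_{\rho_X},\ h\in\mathcal H_K. \tag{1.1}$$

**Definition 1.1** (see [1]). Let $0<\alpha\le1$. Continuous functions $g_\lambda:[0,\kappa^2]\to\mathbb R$, $0<\lambda\le1$, form a *regularization with qualification* $\nu_0$ if, with $r_\lambda(\sigma)=1-\sigma g_\lambda(\sigma)$,

$$|\sigma g_\lambda(\sigma)|\le D,\qquad |g_\lambda(\sigma)|\le B\lambda^{-\alpha},\qquad |r_\lambda(\sigma)|\le\gamma,\qquad |r_\lambda(\sigma)|\sigma^{\nu_0}\le\gamma_0\lambda^{\alpha\nu_0} \tag{1.2}$$

for constants $D,B,\gamma,\gamma_0$ independent of $\sigma$ and $\lambda$. We do not need $\nu_0$ to be maximal.

For an independent sample $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$ from $\rho$, the spectral algorithm outputs

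$$f_{\mathbf z}^\lambda=g_\lambda(T_{\mathbf x})S_{\mathbf x}^T\mathbf y,\qquad\text{where}\quad T_{\mathbf x}f=\frac1m\sum_{j=1}^m f(x_j)K_{x_j},\quad S_{\mathbf x}^T\mathbf y=\frac1m\sum_{j=1}^m y_jK_{x_j}. \tag{1.3}$$

**Example 1.2.** Least square regularization has $g_\lambda(\sigma)=1/(\sigma+\lambda)$ and $\alpha=\nu_0=1$. Coefficient regularization with the $l^2$ norm has $g_\lambda(\sigma)=\sigma/(\sigma^2+\lambda)$, $\alpha=1/2$ and $\nu_0=2$.

Throughout, we assume the prior condition

$$f_{\mathcal H}^+=\varphi(L_K)h_0,\qquad \|h_0\|_{\rho_X}\le R, \tag{1.4}$$

where the index function $\varphi$ is continuous and nondecreasing on $[0,\kappa^2]$ and $\varphi(0)=0$. A number $\mu>0$ *covers* $\varphi$, with constant $c_\mu\in(0,1]$, if

$$\varphi(b)\le c_\mu^{-1}(b/a)^\mu\varphi(a),\qquad 0<a\le b\le\kappa^2. \tag{1.5}$$

Every larger number then covers $\varphi$ too. The bounds below may evaluate $\varphi$ beyond $\kappa^2$, where we give it the value $\varphi(\kappa^2)$. This is the smallest nondecreasing extension, and with it (1.5) holds for all $0<a\le b$.

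In [1], $\varphi$ is called *operator monotone* when two conditions hold, numbered (1.23) and (1.24) there. The first is

$$\|\varphi(U)-\varphi(V)\|\le c_\varphi\,\varphi(\|U-V\|) \tag{1.6}$$

for nonnegative operators $U,V$ of norm less than $\kappa^2$. The second says that $1$ covers $\varphi$. Set

$$\varepsilon=\sqrt{\frac{2\log(4/\delta)}m},\qquad \zeta=2\kappa^2\varepsilon. \tag{1.7}$$

**Theorem 1.3** ([1, Theorem 1.5]). *Let $\varphi$ be operator monotone and covered by $\mu_0>0$, and let $\nu_0>\max\{1/2,\mu_0\}$. Let $0<\lambda\le 1$, $0<\delta<1$ and $m\ge2\log(4/\delta)$. With confidence $1-\delta$,*

$$\begin{aligned}\|f_{\mathbf z}^\lambda-f_{\mathcal H}^+\|_{\rho_X}\le C_1\Big\{&\big(1+\lambda^{-\alpha/2}\zeta^{1/2}\big)\big(\varphi(\lambda)\lambda^{(\alpha-1)\mu_0}+\varphi(\zeta)+\lambda^{-\alpha/2}\eta\big)\\&+\big[\lambda^{\alpha-1}\varphi(\lambda)^{1/\mu_0}\big]^{\min\{\mu_0,\,\nu_0-1/2\}}\Big\},\end{aligned} \tag{1.8}$$

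*where $C_1$ does not depend on $\lambda,m,\delta$, and*

$$\begin{aligned}\eta={}&\varphi(\lambda)\lambda^{-\mu_0+\min\{\alpha(\mu_0-1/2),\,0\}}\,\frac{\log(4/\delta)}m+\big(1+\varphi(\lambda)\lambda^{(\alpha-1)\mu_0}\big)\sqrt{\frac{\log(4/\delta)}m}\\&+\lambda^{\min\{\mu_0,\,\nu_0-1/2\}(\alpha-1)+\alpha/2}\,\varphi(\lambda)^{\min\{(2\nu_0-1)/(2\mu_0),\,1\}}.\end{aligned} \tag{1.9}$$

The proof in [1] compares $f_{\mathbf z}^\lambda$ with $g_\lambda(L_K)L_Kf_{\mathcal H}^+$. It derives four families of inequalities for the regularization, splits the sample error into ten operator products, and uses (1.6) for both $\varphi$ and the square root.

The related results known to us do not cover the whole range of Theorem 1.3. Bauer, Pereverzev and Rosasco [2] assume $f_{\mathcal H}^+\in\mathcal H_K$. Blanchard, Mathé and Mücke [3] and Gupta and Sivananthan [4] dispense with operator monotonicity, but they keep that assumption and require $\lambda$ to exceed a threshold depending on $m$. Lin, Rudi, Rosasco and Cevher [5] allow $f_{\mathcal H}^+\notin\mathcal H_K$, with $\nu_0\ge1$, $\lambda\ge1/m$ and a further condition on $f_\rho-f_{\mathcal H}^+$. The papers [3–5] also obtain capacity dependent rates, which we do not pursue.

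We derive Theorem 1.3 from the following stronger statement.

**Theorem 1.4.** *Let $\nu_0\ge1/2$, and suppose that $p=\min\{\nu_0,1\}$ covers $\varphi$. Let $0<\lambda\le1$, $0<\delta<1$ and $m\ge2\log(4/\delta)$, and put*

$$t=\lambda^\alpha,\qquad s=\max\{t,\zeta\}.$$

*With confidence $1-\delta$,*

$$\|f_{\mathbf z}^\lambda-f_{\mathcal H}^+\|_{\rho_X}\le C\sqrt{\frac st}\left(\varphi(s)+\frac{\varepsilon}{\sqrt t}\right), \tag{1.10}$$

*where $C=\max\{(1+B+D+2\Gamma/c_p)R,\ 3(B+D)\kappa M\}$ and $\Gamma=2\max\{\gamma,\gamma_0\}$.*

Several ingredients of the proof are borrowed. The splitting (3.6) is standard; see [2]. Spectral truncation of the target was used by Caponnetto [6]. Absorbing a power of the shifted empirical operator into $r_\lambda(T_{\mathbf x})$, and treating the remaining fractional power by the Löwner–Heinz (or Cordes) inequality, follows [4], which is the closest argument to ours. A shift distinct from the parameter of the algorithm appears in the analysis of gradient methods in [7].

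The simplification comes from the choice of two levels, each of which may exceed $t$.

- We compare $L_K$ with $T_{\mathbf x}$ at level $s$, where $L_K\le T_{\mathbf x}+sI$ is all that is needed. No perturbation bound such as (1.6), weighted concentration inequality or effective dimension enters.
- We truncate the target at level $\max\{t,\kappa^2\varepsilon^2\}$. The remaining random fluctuation is then at most $2\kappa M\varepsilon$, whatever $\varphi$, $g_\lambda$ and $\lambda$ are.

As a result, no cases need to be distinguished according to the size of $\lambda$, the qualification, or whether $f_{\mathcal H}^+\in\mathcal H_K$.

Section 2 contains two classical lemmas. Section 3 proves both theorems, and Section 4 gives learning rates.

## 2. Some Lemmas

Neither lemma is new. We include their proofs so that the paper relies only on basic spectral theory and probability. The first is a form of the Löwner–Heinz inequality [8].

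**Lemma 2.1.** *If $U\le V$ are bounded, positive and invertible operators on a Hilbert space, then $V^{-\beta}\le U^{-\beta}$ for $0\le\beta\le1$.*

*Proof.* The case $\beta=0$ is trivial. The case $\beta=1$ follows from $\langle U^{-1}f,f\rangle=\sup_h\big(2\langle f,h\rangle-\langle Uh,h\rangle\big)$. For $0<\beta<1$, apply that case to $U+\theta I\le V+\theta I$ and use

$$U^{-\beta}=\frac{\sin\pi\beta}{\pi}\int_0^\infty(U+\theta I)^{-1}\theta^{-\beta}\,d\theta.\qquad\square$$

The second is a Bernstein inequality, proved by the method of Pinelis [9].

**Lemma 2.2.** *Let $\varepsilon\le1$ be as in (1.7) and let $v>0$. Let $\xi$ be a random variable on $(Z,\rho)$ with values in a real separable Hilbert space. Suppose that $E\|\xi\|^2\le v^2$ and that $\|\xi\|\le2v/\varepsilon$ almost surely. With confidence $1-\delta/2$,*

$$\Big\|\frac1m\sum_{j=1}^m\xi(x_j,y_j)-E\xi\Big\|\le2v\varepsilon. \tag{2.1}$$

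*Proof.* Fix vectors $a,w$ with $\|w\|\le1$, and let $q(\theta)=\|a+\theta w\|^2$. From $q''=2\|w\|^2$ and $(q')^2\le4\|w\|^2q$ we get $(q^k)''\le2k(2k-1)\|w\|^2q^{k-1}$ for $k\ge1$. Hence $\psi(\theta)=\cosh\|a+\theta w\|=\sum_{k\ge0}q(\theta)^k/(2k)!$ satisfies

$$\psi''\le\|w\|^2\psi\le3\|w\|^2\cosh\|a\|\qquad\text{on }[0,1].$$

Also, $\psi'(0)$ is linear in $w$. If $w$ is random with mean zero, Taylor's formula therefore gives

$$E\cosh\|a+w\|\le\big(1+\tfrac32E\|w\|^2\big)\cosh\|a\|. \tag{2.2}$$

The vectors $w_j=\varepsilon(\xi(x_j,y_j)-E\xi)/(3v)$ are independent and centered, with $\|w_j\|\le1$ and $E\|w_j\|^2\le\varepsilon^2/9$. Applying (2.2) conditionally $m$ times yields $E\cosh\|\sum_jw_j\|\le e^{m\varepsilon^2/6}$. If (2.1) fails, then $\|\sum_jw_j\|>2m\varepsilon^2/3$. By Markov's inequality, this has probability at most $2e^{m\varepsilon^2/6-2m\varepsilon^2/3}=2e^{-m\varepsilon^2/2}=\delta/2$. $\square$

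## 3. Error Analysis

We work under the assumptions of Theorem 1.4, so $\varepsilon\le1$. Let $\sigma_i$ be the positive eigenvalues of $L_K$, with eigenfunctions $e_i$ orthonormal in $L^2_{\rho_X}$. We take the representatives $e_i=\sigma_i^{-1}L_Ke_i\in\mathcal H_K$. By (1.1), they are orthogonal in $\mathcal H_K$ and $\|e_i\|_K^2=1/\sigma_i$. Condition (1.4) gives

$$f_{\mathcal H}^+=\sum_ia_ie_i,\qquad a_i=\varphi(\sigma_i)b_i,\qquad\sum_ib_i^2\le R^2.$$

Our comparison function is the finite sum

$$u=\sum_{\sigma_i>\tau}a_ie_i,\qquad\tau=\max\{t,\kappa^2\varepsilon^2\}. \tag{3.1}$$

Note that $t\le\tau\le s$.

**Proposition 3.1.** *The approximation error satisfies*

$$\|u-f_{\mathcal H}^+\|_{\rho_X}\le\min\{M,R\varphi(s)\}. \tag{3.2}$$

*Moreover, with confidence $1-\delta$, both of the following hold in $\mathcal H_K$:*

$$L_K\le T_{\mathbf x}+sI,\qquad\|S_{\mathbf x}^T\mathbf y-T_{\mathbf x}u\|_K\le3\kappa M\varepsilon+\sqrt t\,R\varphi(s). \tag{3.3}$$

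*Proof.* Since $e_i\in\mathcal H_K$, we have $a_i=\langle f_\rho,e_i\rangle_{\rho_X}=E[ye_i(x)]$. Thus the $a_i$ are Fourier coefficients of $y$ in $L^2(Z,\rho)$, and $u$ is an orthogonal projection of $y$. Consequently,

$$\sum_ia_i^2\le M^2,\qquad E(y-u(x))^2\le M^2.$$

Now (3.2) follows from $\|u-f_{\mathcal H}^+\|_{\rho_X}^2=\sum_{\sigma_i\le\tau}a_i^2$ and $\tau\le s$.

The rank one operator $\langle\cdot,K_x\rangle_KK_x$ has mean $L_K$, sample mean $T_{\mathbf x}$, and Hilbert–Schmidt norm $K(x,x)\le\kappa^2$. Lemma 2.2 with $v=\kappa^2$ gives $\|L_K-T_{\mathbf x}\|\le\|L_K-T_{\mathbf x}\|_{\mathrm{HS}}\le\zeta\le s$ with confidence $1-\delta/2$.

Next take $\xi=(y-u(x))K_x$, whose sample mean is $S_{\mathbf x}^T\mathbf y-T_{\mathbf x}u$. We have $E\|\xi\|_K^2\le\kappa^2M^2$. Also $|u(x)|\le\kappa\|u\|_K\le\kappa M/\sqrt\tau\le M/\varepsilon$, so $\|\xi\|_K\le2\kappa M/\varepsilon$. By Lemma 2.2 with $v=\kappa M$, the sample mean lies within $2\kappa M\varepsilon$ of $E\xi=L_K(f_\rho-u)$ with confidence $1-\delta/2$. Finally, (1.1) and (3.2) give

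$$\|E\xi\|_K=\Big(\sum_{\sigma_i\le\tau}\sigma_ia_i^2\Big)^{1/2}\le(\sqrt t+\kappa\varepsilon)\|u-f_{\mathcal H}^+\|_{\rho_X}\le\sqrt t\,R\varphi(s)+\kappa M\varepsilon.\qquad\square$$

*Proof of Theorem 1.4.* Suppose that (3.3) holds. Put $Q=I+L_K/s$ and $Q_{\mathbf x}=I+T_{\mathbf x}/s$ on $\mathcal H_K$. By (1.1) and the relation $L_K\le T_{\mathbf x}+sI$,

$$\|f\|_{\rho_X}\le\sqrt s\,\|Q_{\mathbf x}^{1/2}f\|_K\quad(f\in\mathcal H_K),\qquad Q\le2Q_{\mathbf x}. \tag{3.4}$$

Since $s\ge t$, we have $(1+\sigma/s)^{1/2}\le1+\sigma/t$ and $(1+\sigma/s)^p\le2\max\{1,(\sigma/t)^{\nu_0}\}$. The spectrum of $T_{\mathbf x}$ lies in $[0,\kappa^2]$, so (1.2) yields

$$\|Q_{\mathbf x}^{1/2}g_\lambda(T_{\mathbf x})\|\le\frac{B+D}t,\qquad\|Q_{\mathbf x}^pr_\lambda(T_{\mathbf x})\|\le\Gamma. \tag{3.5}$$

Applying (3.4) and (3.5) to the identity

$$f_{\mathbf z}^\lambda-u=g_\lambda(T_{\mathbf x})(S_{\mathbf x}^T\mathbf y-T_{\mathbf x}u)-r_\lambda(T_{\mathbf x})u, \tag{3.6}$$

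we obtain

$$\|f_{\mathbf z}^\lambda-u\|_{\rho_X}\le\sqrt s\left(\frac{B+D}t\,\|S_{\mathbf x}^T\mathbf y-T_{\mathbf x}u\|_K+\Gamma\,\|Q_{\mathbf x}^{1/2-p}u\|_K\right). \tag{3.7}$$

The first norm on the right is bounded in (3.3). For the second, observe that $\varphi(\sigma)\le c_p^{-1}\varphi(s)(1+\sigma/s)^p$. This holds by monotonicity when $\sigma\le s$ and by (1.5) when $\sigma>s$. Lemma 2.1 with $U=Q/2$, $V=Q_{\mathbf x}$ and $\beta=2p-1\in[0,1]$ now gives

$$\begin{aligned}\|Q_{\mathbf x}^{1/2-p}u\|_K^2&\le2\langle Q^{1-2p}u,u\rangle_K=2\sum_{\sigma_i>\tau}\Big(1+\frac{\sigma_i}s\Big)^{1-2p}\frac{\varphi(\sigma_i)^2b_i^2}{\sigma_i}\\&\le\frac{2\varphi(s)^2}{c_p^2}\sum_{\sigma_i>\tau}\Big(\frac1{\sigma_i}+\frac1s\Big)b_i^2\le\frac{4R^2\varphi(s)^2}{c_p^2\,t}.\end{aligned} \tag{3.8}$$

Substituting in (3.7), we find

$$\|f_{\mathbf z}^\lambda-u\|_{\rho_X}\le\sqrt{\frac st}\left(\Big(B+D+\frac{2\Gamma}{c_p}\Big)R\varphi(s)+3(B+D)\kappa M\frac\varepsilon{\sqrt t}\right).$$

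Adding (3.2) and using $s\ge t$ proves (1.10). $\square$

*Proof of Theorem 1.3.* The number $1$ covers $\varphi$ by assumption, and $\nu_0$ covers $\varphi$ because $\nu_0>\mu_0$. Hence Theorem 1.4 applies. Using (1.5) with $a=\lambda\le b=\lambda^\alpha$, and the middle term of (1.9), we have

$$\sqrt{s/t}\le1+\lambda^{-\alpha/2}\zeta^{1/2},\qquad\varphi(s)\le c_{\mu_0}^{-1}\varphi(\lambda)\lambda^{(\alpha-1)\mu_0}+\varphi(\zeta),\qquad\varepsilon\le\sqrt2\,\eta.$$

Therefore (1.10) implies (1.8) with $C_1=C\max\{c_{\mu_0}^{-1},\sqrt2\}$. $\square$

The proof never uses (1.6). It also shows that the last term of (1.8), and the first and last terms of (1.9), can be deleted.

## 4. Learning Rates

We finish by specializing Theorem 1.4 to power index functions.

**Corollary 4.1.** *Let $\nu_0\ge1/2$ and $\varphi(\sigma)=\sigma^r$ on $[0,\kappa^2]$, with $0<r\le\min\{\nu_0,1\}$. Choose $\lambda$ so that $\lambda^\alpha=m^{-1/\max\{2,\,2r+1\}}$. If $0<\delta<1$ and $m\ge2\log(4/\delta)$, then with confidence $1-\delta$,*

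$$\|f_{\mathbf z}^\lambda-f_{\mathcal H}^+\|_{\rho_X}=O\left(m^{-r/\max\{2,\,2r+1\}}\Big(\log\frac4\delta\Big)^{3/4}\right). \tag{4.1}$$

*Proof.* The number $p\ge r$ covers $\varphi$. Put $\ell=\log(4/\delta)>1$. Since $t\ge m^{-1/2}$, we have $s=O(t\sqrt\ell)$, and so $\varphi(s)=O(t^r\sqrt\ell)$. Since $t^{2r+1}\ge1/m$, we have $\varepsilon/\sqrt t\le t^r\sqrt{2\ell}$. The right side of (1.10) is thus $O(t^r\ell^{3/4})$. $\square$

### 4.1. Least Square Regularization

Here (4.1) gives the rate $m^{-r/2}$ for $0<r\le1/2$ and $m^{-r/(2r+1)}$ for $1/2\le r\le1$. For $r>1/2$ this improves the rate $m^{-1/4}$ of [1, Corollary 4.1]. These powers of $m$ were already known for this algorithm [10], and faster rates for $r<1/2$ are available by other methods; see [5].

### 4.2. Coefficient Regularization with the $l^2$ Norm

Here $\lambda=m^{-1}$ for $0<r\le1/2$ and $\lambda=m^{-2/(2r+1)}$ for $1/2\le r\le1$. We recover the rates of [1, Corollary 4.2], with the power of $\log(4/\delta)$ reduced from $5/4$ to $3/4$.
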